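# Reconstructing Diracs From Modulated Moments: The Limits of Closed Forms and Low-Dimensional Searches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the exact reconstruction of $K$ Diracs from the $N\ge 2K$ noiseless modulated moments provided by a Strang-Fix kernel. An algorithm may use finitely many algebraic operations, exponentials, logarithms and searches, where a search solves a nondegenerate system of closed-form equations. We ask how many unknowns its largest search must have. Let $R$ be the largest number of moments that either share one frequency, or have order zero and lie on one uniform grid. For $N<3K$ and $R<2K$, we prove that some search needs at least $\min\{2K-R,\lceil(3K-N)/2\rceil\}$ unknowns, even to find one location on an arbitrarily small open set of signals. When all frequencies lie on a uniform grid, this bound is attained locally around almost every signal. For rationally independent frequency differences, $K\ge2$, and algorithms without complex conjugation, we also find the exact number. In that case, the counting condition of Béjar Haro and Vetterli is necessary for closed-form reconstruction.**

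***Index Terms*—Finite rate of innovation, Strang-Fix conditions, Prony's method, lower bounds.**

## I. Introduction

A STREAM of $K$ Diracs has $2K$ parameters, and the classical results on signals with finite rate of innovation recover it from $2K$ moments [2], [3]. Their appeal is that Prony's method is a formula: it solves a linear system, finds the roots of a polynomial and, at most, takes logarithms. A general least-squares fit must instead search over $K$ locations jointly [4].

Béjar Haro and Vetterli [1] considered kernels that reproduce $t^pe^{j\omega_kt}$ for $0\le p\le P_k$ and $0\le k\le L$. These provide $N=\sum_k(P_k+1)$ modulated moments. By stacking annihilation equations, they obtained closed-form reconstruction, subject to a rank condition, when

$$\sum_{k}(P_k-K+1)\ge K,\qquad P_k\ge K, \tag{1}$$

or, for equispaced frequencies with a common order $P$, when

$$(P+1)(L-K+1)\ge K,\qquad L\ge K. \tag{2}$$

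Outside the two classical cases, both conditions require $N\ge3K$. We ask whether a better formula, or a one-dimensional search such as MUSIC [5], could remove this overhead.

Related work gives sufficient conditions. Prony's method extends to eigenfunctions of linear operators [6]. On a uniform grid, one can also treat $t$ and $e^{-j\omega t}$ as separate unknowns and apply two-dimensional harmonic retrieval [7], [8]. The dimension count in [9] shows that about $3K$ moments are needed, and suffice, for this relaxation to have finitely many solutions. However, the relaxation discards the relation between the two unknowns, and an algorithm with exponentials and logarithms may exploit it. The barriers for linear rank methods [10], [11] do not cover such algorithms either. We know of no earlier lower bound that does.

Proofs that a transcendental equation has no elementary solution go back to Liouville; see [12]. Our main tool is a theorem of Ax [13]. We combine it with the predimension count used by Zilber [14] and a derivation argument of the kind found in [15]. Lemma 4 below is a form of Terracini's lemma, and Lemma 5 adapts to monomials ideas from the theory of defective varieties [16].

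We call the least possible size of the largest search the *search dimension* $m^\star$ (Definition 1). Write $x_+=\max\{x,0\}$. For $N\ge2K$, the contributions are:

- A lower bound on $m^\star$ for all Strang-Fix conditions. Below $3K$ moments, a closed form exists only if $2K$ of the moments already form a purely polynomial family at one frequency, or a purely exponential family on one grid.
- The exact value of $m^\star$ for frequencies on a grid and $N\neq 3K$. In the $L$-$P$ plane with $L,P\ge1$, it is $\lceil(3K-N)_+/2\rceil$ for all $N$, apart from one explicit family.
- The exact value for rationally independent frequency differences and $K\geq2$. Without conjugation, condition (1) cannot be improved there.

The lower bounds hold on every open set of signals. The upper bounds are local and leave the choice among isolated roots free. We make no claim about running time, noise, or iterations that are exact only in the limit.

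## II. On Algebraic Independence

We write $\operatorname{td}(E'/E)$ for transcendence degree, and $\operatorname{td}E$ when the base field is $\mathbb C$. Points are *generic* if all their coordinates are algebraically independent over $\mathbb Q$. We use three standard facts.

*Jacobian criterion:* The transcendence degree of a family of rational functions is the maximal rank of their differentials. If the coefficients are rational, this rank is attained at every generic point.

*Generic zeros:* In a nonzero finite-dimensional space of analytic functions on a connected domain, imposing a zero at a general point lowers the dimension by one. In one variable, a double zero lowers it by two, or to zero, since independent functions have a nonzero Wronskian. For Laurent polynomials, "general" holds whenever the coordinates of the point are algebraically independent over the coefficients of a basis.

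*Ax's theorem* [13, Theorem 3]: Let $\xi_1,\dots,\xi_s$ be complex-valued analytic functions on a connected open set $O\subset\mathbb R^q$, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{td}\mathbb C(\xi,e^\xi)$ is at least $s$ plus the rank of the Jacobian of $\xi$.

**Lemma 1:** (Adding coordinates) If in addition $\phi_1,\dots,\phi_q$ are analytic with a Jacobian of rank $q$, then $\operatorname{td}\mathbb C(\phi,\xi,e^\xi)\ge q+s$.

*Proof:* Append $c_1\phi_1,\dots,c_q\phi_q$ to the list $\xi$. Linear independence is preserved if each $c_l\in\mathbb C$ avoids a countable set. Ax's theorem gives transcendence degree at least $s+2q$. Removing the $q$ functions $e^{c_l\phi_l}$ costs at most $q$. ■

## III. Reconstruction From Moments

### A. Moments as Sums of Monomials

Take the sampling period to be one. The data are

$$\tau_p(\omega_k)=\sum_{i=1}^K a_i\,t_i^p\,e^{-j\omega_kt_i},\qquad 0\le p\le P_k,\quad 0\le k\le L, \tag{3}$$

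where the $\omega_k$ are distinct real numbers. We assume $N\ge2K$ throughout. The parameters $(a,t)$ range over a nonempty connected open set $O\subset\mathbb R^{2K}$. Using real amplitudes only strengthens the lower bounds. All fields of functions on $O$ are taken inside the fraction field of its complex-valued analytic functions.

Let $\Gamma$ be the group generated by the differences $\omega_k-\omega_0$, with basis $\gamma_1,\dots,\gamma_\rho$. Put

$$b_i=a_ie^{-j\omega_0t_i},\qquad u_{il}=e^{-j\gamma_lt_i},\qquad z_i=(t_i,u_{i1},\dots,u_{i\rho}).$$

Each moment then has the form

$$\tau_f=\sum_{i=1}^K b_if(z_i), \tag{4}$$

where $f$ is a Laurent monomial in $z=(t,u_1,\dots,u_\rho)$. Let $\mathcal V$ be the span of these $N$ distinct monomials. Define

$$F=\mathbb C(b,z_1,\dots,z_K),\qquad F_m=\mathbb C(\tau,z_1,\dots,z_m),$$

so that $F_0$ is generated by the data. Lemma 1 with $\phi=(b,t)$ gives $\operatorname{td}F=2K+K\rho$. Hence the $b_i$ and the coordinates of the $z_i$ can be treated as independent variables in every algebraic question.

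A *character* is either the coordinate $t$ or a monomial $u^\lambda$, where $\lambda\in\mathbb Z^\rho$ has coprime entries. From the value of a character at $z_i$, one obtains $t_i$ with at most one logarithm.

### B. Algorithms and Searches

An algorithm starts from the moments and produces a finite list of *values*, each an analytic function on $O$. An *elementary instruction* appends one of the following:

1. a simple root of a polynomial whose coefficients are complex polynomials in earlier values;
2. the exponential of an earlier value;
3. a branch of the logarithm of a nowhere vanishing earlier value.

The first type includes arithmetic. After shrinking $O$, it produces any function algebraic over the earlier values.

A *search of size $m$* appends $m$ unknowns $y_1,\dots,y_m$, and then computes $m$ residuals by elementary instructions. The residuals must vanish on $O$. Their Jacobian with respect to $y$ must be nonsingular. Here the Jacobian is computed by the chain rule through the instructions, with the values preceding the search held fixed. The residuals may be arbitrarily complicated. Nested searches count as one search in all their unknowns.

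**Definition 1:** (Search dimension) The number $m^\star$ is the least $m$ such that, on some $O$, finitely many elementary instructions and searches of size at most $m$ produce $t_1,\dots,t_K$. If $m^\star=0$, reconstruction is possible *in closed form*.

*A word on conjugation:* Suppose the set of pairs $(\omega_k,P_k)$ is invariant under $\omega\mapsto-\omega$, as it is for the full set of conditions satisfied by a real kernel. The conjugate of a moment is then a moment. Running the conjugated instructions alongside the original ones makes conjugation available, provided that search unknowns are counted as real variables. The model then includes least squares, as well as minimization of a closed-form cost over $m$ real variables with nonsingular Hessian. For other frequency sets, our statements concern algorithms that do not conjugate the data.

## IV. Bounding the Search Dimension

### A. Guessing Some Locations

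A natural strategy is to search over $m$ locations and compute the others from them.

**Lemma 2:** (Guess and complete) We have $m^\star\le K$. If $m<K$ and $\chi(z_{m+1})$ is algebraic over $F_m$ for some character $\chi$, then $m^\star\le m$. The corresponding algorithms exist around almost every signal.

*Proof:* Take unknowns $y_1,\dots,y_m$ for the first $m$ locations, and compute their exponentials. By symmetry, each $\chi(z_i)$ with $i>m$ is algebraic over $F_m$. At almost every signal it is a simple root of its minimal polynomial. Elementary instructions therefore give trial locations $t(y)$ that are correct when $y$ is correct. For $m=K$ this step is empty.

Solving $K$ independent equations of (3) gives trial amplitudes $a(y)$. Now form the $N$ residuals of (3). By the fact on generic double zeros and $N\ge2K$, the map $(a,t)\mapsto\tau$ has injective differential almost everywhere. The map $y\mapsto(a(y),t(y))$ also has injective differential, since $t_i(y)=y_i$ for $i\le m$. Thus some $m$ residuals have a nonsingular Jacobian. ■

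### B. An Obstruction

An algorithm might instead search for quantities other than locations, and combine many searches. To exclude a gain from this, we first reduce functions of several Diracs to functions of one.

The *leading term* of a nonzero form $\sum_i\nu_it_i$ is its first nonzero summand. The leading term of a nonconstant product $\prod_i u_i^{\lambda_i}$, with $\lambda_i\in\mathbb Z^\rho$, is its first nonconstant factor.

**Lemma 3:** (Leading terms) Replacing each member of a finite family of such forms and products by its leading term does not increase the transcendence degree over $F_0$.

*Proof:* Consider the matrix whose rows are

$$\mathrm d\tau_f=\sum_i\big(f(z_i)\,\mathrm db_i+b_i\,\mathrm df(z_i)\big), \tag{5}$$

the differentials of the forms, and the logarithmic differentials of the products. Divide the columns belonging to $z_i$ by $b_i$. The rows (5) no longer depend on $b$. Each other row becomes $\sum_ib_i^{-1}\theta_i$, with $\theta_i$ supported on the columns of $z_i$ and independent of $b$.

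Set $b_i=\varepsilon^{-i}$, divide each of these other rows by its lowest power of $\varepsilon$, and let $\varepsilon\to0$. The rank cannot increase. Up to row and column scaling, the limit is the matrix of the moments and the leading terms. The Jacobian criterion gives the claim. ■

**Theorem 1:** (Obstruction) Let $0\le m<K$, and assume that

(i) the coordinates of $z_1,\dots,z_m$ are algebraically independent over $F_0$;

(ii) for every character $\chi$, the value $\chi(z_{m+1})$ is transcendental over $F_m$.

Then no algorithm with searches of size at most $m$ produces any location, on any $O$. In particular, $m^\star>m$.

*Proof:* By symmetry, (i) and (ii) hold for any choice of distinct indices. At a given stage of the algorithm, let $E$ be the field generated over $F_0$ by the values so far. Each exponential or logarithm records a pair $(\xi,e^\xi)$, one member of which was already a value. Let $\Lambda$ be the $\mathbb Q$-span of the recorded $\xi$, modulo constants. For every $\xi\in\Lambda$, both $\xi$ and $e^\xi$ are algebraic over $E$. Put

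$$\delta=\operatorname{td}(E/F_0)-\dim\Lambda.$$

*Step 1: We have $\delta\le m$ at all times, and $\delta\le0$ outside searches.*

Initially $\delta=0$. An elementary instruction can raise $\operatorname{td}E$ only by one, and only by recording some $\xi\notin\Lambda$. So it does not increase $\delta$. Appending the unknowns of a search increases $\delta$ by at most $m$.

It remains to compare the states $(E,\Lambda)$ and $(E',\Lambda')$ before and after a complete search. The derivations $D$ of $E'$ that vanish on $E$ form an $E'$-vector space of dimension $\operatorname{td}(E'/E)$. For recorded exponents, set

$$\theta_D(\xi)=D\xi-e^{-\xi}D(e^\xi).$$

This expression is additive in $\xi$. It vanishes on constants and on the exponents recorded before the search. It therefore defines a $\mathbb Q$-linear map $\Lambda'/\Lambda\to E'$.

Suppose $\theta_D=0$. Then $D$ obeys the chain rule through every instruction of the search. Applying $D$ to the vanishing residuals gives $J\,Dy=0$, where $J$ is their Jacobian. Hence $Dy=0$, and so $D=0$. The $E'$-linear map $D\mapsto\theta_D$ is thus injective, which gives

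$$\operatorname{td}(E'/E)\le\dim\Lambda'-\dim\Lambda.$$

So a complete search does not increase $\delta$.

*Step 2: A bound on what has been computed.*

Let $\Gamma_{\mathbb Q}$ be the rational span of $\Gamma$. For $\nu\in\Gamma_{\mathbb Q}^K$, write $\xi_\nu=-j\sum_i\nu_it_i$. Define

$$A=\{\nu\in\Gamma_{\mathbb Q}^K:\xi_\nu\in\Lambda\},\qquad B=\{g\in F: g\text{ is algebraic over }E\}.$$

The space $\Lambda$ and all the $\xi_\nu$ together span a space of dimension $\dim\Lambda+K\rho-\dim A$. Lemma 1 gives

$$\operatorname{td}(EF)\ge\operatorname{td}F+\dim\Lambda-\dim A.$$

On the other hand, $\operatorname{td}(EF)\le\operatorname{td}E+\operatorname{td}F-\operatorname{td}B$. Therefore

$$\operatorname{td}(B/F_0)\le\delta+\dim A. \tag{6}$$

*Step 3: Counting the Diracs involved.*

Let $A_i$ consist of the $i$th entries of those $\nu\in A$ whose first $i-1$ entries vanish. Put $I=\{i:A_i\ne0\}$. Since $\dim A=\sum_i\dim A_i$, each instruction adds at most one index to $I$.

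Choose an echelon basis of $A$ inside $\Gamma^K$. For each basis vector $\nu$, both $\xi_\nu$ and $e^{\xi_\nu}$ belong to $B$. For each $i\in I$, their leading terms include a nonzero multiple of $t_i$, together with $\dim A_i$ monomials in $u_i$ with independent exponent vectors. By Lemma 3 and (i),

$$\operatorname{td}(B/F_0)\ge|I|+\dim A\qquad\text{whenever }|I|\le m. \tag{7}$$

Suppose an instruction raises $|I|$ from $m$ to $m+1$, by recording $\xi$ and adding an index $i$. The enlarged space $A$ contains some $\nu\in\Gamma^K$ whose first nonzero entry is the $i$th. Modulo the old $\Lambda$ and constants, $\xi_\nu$ is a rational multiple of $\xi$. One of $\xi$ and $e^\xi$ was already a value. Hence one of $\xi_\nu$ and $e^{\xi_\nu}$ belonged to $B$ *before* the instruction.

By (ii), the leading term of this element is transcendental over the field generated by $F_0$ and the $m$ points indexed by the old $I$. Add this element to the family used for (7). Lemma 3 then gives, before the instruction,

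$$\operatorname{td}(B/F_0)\ge m+1+\dim A.$$

This contradicts (6) and $\delta\le m$.

Thus $|I|\le m$ throughout. At the end we have $\delta\le0$, so (6) and (7) force $I=\emptyset$. Then $A=0$, and (6) shows that $B$ is algebraic over $F_0$. By (ii) with $\chi=t$, no location belongs to $B$. ■

### C. From Independence to Interpolation

The hypotheses above can be checked by linear algebra. From now on, we evaluate at generic points $z_1,\dots,z_K\in(\mathbb C^*)^{\rho+1}$. For $n=K-m\geq1$, define

$$S_n=\{f\in\mathcal V: f(z_i)=0,\ \mathrm df(z_i)=0\ \text{ for } i>m\},$$

$$S_n^\chi=\{f\in\mathcal V: f(z_i)=0,\ \mathrm df(z_i)\in\mathbb C\,\mathrm d\chi(z_i)\ \text{ for } i>m\}.$$

**Lemma 4:** (Interpolation test)

(a) If $\dim S_n\le m$, then (i) holds.

(b) The function $\chi(z_{m+1})$ is algebraic over $F_m$ if and only if, for all $c_{m+1},\dots,c_K\in\mathbb C$, some $f\in\mathcal V$ satisfies

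$$f(z_i)=0\quad(1\le i\le K),\qquad \mathrm df(z_i)=c_i\,\mathrm d\chi(z_i)\quad(i>m). \tag{8}$$

In that case $\dim S_n^\chi\ge K$.

*Proof:* Every linear combination of the differentials of the moments has the form (5) with $f\in\mathcal V$. If (i) fails, some nonzero combination involves only $\mathrm dz_1,\dots,\mathrm dz_m$. Then $f$ is a nonzero element of $S_n$ that vanishes at $m$ further generic points. This requires $\dim S_n>m$, which proves (a).

For (b), symmetry and the Jacobian criterion make algebraicity equivalent to the following: every $\mathrm d\chi(z_i)$ with $i>m$ has the form (5) modulo $\mathrm dz_1,\dots,\mathrm dz_m$. This is the solvability of (8). It yields $n$ independent elements of $S_n^\chi$ that vanish at $m$ further generic points. Hence $\dim S_n^\chi\ge n+m$. ■

## V. Limits for Strang-Fix Kernels

### A. Arbitrary Frequencies

Let $R$ be the larger of two numbers: $\max_k(P_k+1)$, and the greatest number of frequencies in one progression $\alpha+\beta\mathbb Z$. These frequencies need not be consecutive. We first show that the spaces in Lemma 4 can be unexpectedly large only if $R$ is large.

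**Lemma 5:** (Excess dimension)

(a) If $\dim S_n^\chi>\max\{N-2n,0\}$, then $\dim S_n^\chi\le R-n$.

(b) If $\dim S_n>\max\{N-3n,1\}$, then $\dim S_n\le R-2n$.

*Proof:* Let $\chi$ be any monomial in $z$ with coprime exponents, and complete it to monomial coordinates $(\chi,\eta_1,\dots,\eta_\rho)$. Expand each $f\in\mathcal V$ as $\sum_c\eta^cf_c(\chi)$. For fixed $c$, the components $f_c$ range over a monomial space of dimension at most $R$. Indeed, if $\chi$ involves $t$, the monomials in question have distinct powers of $t$. Otherwise their frequencies are distinct and lie in one progression.

Call a nonzero subspace $W\subset\mathcal V$ *$\chi$-flat* if all ratios of its nonzero elements lie in $\mathbb C(\chi)$. For such a space, $f\mapsto f_c$ is injective for some $c$. Suppose, moreover, that every component of every $f\in W$ vanishes to order $\mu\in\{1,2\}$ at the $n$ generic values $\chi(z_i)$. The fact on generic zeros then gives

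$$\dim W\le R-\mu n. \tag{9}$$

In either part of the lemma, let $S$ be the space in question, and let $S^{(i)}$ be obtained by omitting the conditions at $z_i$. By symmetry, the number of conditions that $z_i$ imposes on $S^{(i)}$ is at most the number added by any point when the $n$ points are imposed in turn. It is therefore at most $(N-\dim S)/n$.

Choose a basis $g_0,g_1,\dots$ of $S^{(i)}$ defined over the coordinates of the other points. The point $z_i$ is generic for this basis, and in particular $g_0(z_i)\ne0$.

(a) Here $z_i$ imposes at most one condition on $S^{(i)}$. The number it imposes is one plus the rank of $[\partial(g_s/g_0)/\partial\eta_l]$ at $z_i$. These derivatives therefore vanish identically, so $S^{(i)}$ is $\chi$-flat. Any $f\in S$ equals $g_0\,\phi(\chi)$ with $\phi(\chi(z_i))=0$. Thus all its components vanish at $\chi(z_i)$. This holds for each $i$, and (9) applies with $\mu=1$.

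(b) Here $z_i$ imposes at most two conditions, so the ratios $g_s/g_0$ have a Jacobian of rank at most one. Since $\dim S\ge2$, there is a nonconstant ratio $\psi$ of elements of $S$. Consider the rational map to projective space

$$\mathcal D(z)=\big[\,t\,\partial_t\psi:u_1\partial_{u_1}\psi:\dots:u_\rho\partial_{u_\rho}\psi\,\big].$$

Every nonconstant ratio from $S^{(i)}$ defines the same map. Hence $\mathcal D$ is unchanged when $z_i$ is replaced by another point that keeps the configuration generic. Any two generic configurations can be joined by such replacements, through a third that is independent of both. So $\mathcal D$ does not depend on the configuration.

Multiplying the coordinates by nonzero rational numbers preserves $\mathcal V$ and genericity. Therefore $\mathcal D$ is invariant under these scalings. They are Zariski dense, so $\mathcal D$ is a constant $[\lambda]$.

It follows that every ratio from $S^{(i)}$ is invariant under coordinatewise multiplication by $e^{v}$, for all $v$ with $v\cdot\lambda=0$. Write such a ratio as a quotient of coprime Laurent polynomials. Each of these scalings multiplies numerator and denominator by a common constant. Hence all their exponents differ by multiples of $\lambda$.

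Since $\psi$ is nonconstant, we may take $\lambda$ to have coprime integer entries. Every $S^{(i)}$ is then $\chi$-flat for $\chi=z^\lambda$. For $f=g_0\,\phi(\chi)\in S$, the conditions at $z_i$ give $\phi$ a double zero at $\chi(z_i)$. Now (9) applies with $\mu=2$. ■

**Theorem 2:** (Arbitrary Strang-Fix conditions) For any frequencies and orders with $N\ge2K$,

$$\min\Big\{(2K-R)_+,\Big\lceil\frac{(3K-N)_+}{2}\Big\rceil\Big\}\le m^\star\le(2K-R)_+. \tag{10}$$

The lower bound also applies to the computation of a single location.

*Proof:* Let $m\ge0$ satisfy $m<2K-R$ and $2m<3K-N$. Then $m<K$. With $n=K-m$, we have $N-2n<K$ and $N-3n<m$.

If (ii) fails for some $\chi$, Lemma 4 gives $\dim S_n^\chi\ge K$. Lemma 5(a) then yields $K\le R-n$, which contradicts $m<2K-R$.

Condition (i) is empty for $m=0$. If it fails for $m\ge1$, then $\dim S_n\ge m+1$. Lemma 5(b) yields $m+1\le R-2n$, again contradicting $m<2K-R$. Theorem 1 now gives the lower bound.

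For the upper bound, put $m=(2K-R)_+$. By Lemma 2 we may assume $m<K$. By the definition of $R$, the space $\mathcal V$ contains $R$ monomials of the form $g\chi^s$, for a fixed monomial $g$ and a character $\chi$. On their span, (8) prescribes $m$ simple and $K-m$ double interpolation conditions in one variable. These are independent because $2K-m\le R$. Lemmas 4 and 2 apply. ■

**Corollary 1:** (Closed forms below $3K$) If $2K\le N<3K$, closed-form reconstruction is possible if and only if $P_k\ge2K-1$ for some $k$, or $2K$ of the frequencies lie in one uniform progression.

*Proof:* By (10), $m^\star=0$ exactly when $R\ge2K$. ■

### B. Frequencies on a Uniform Grid

On a grid the lower bound is attained. The reason is that guessing one location fixes two algebraic unknowns, namely $t_i$ and its exponential.

**Theorem 3:** (Uniform grid) Suppose all frequencies lie in one uniform progression, with arbitrary orders and $N\ge2K$. If $N\ne3K$, then

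$$m^\star=\min\Big\{(2K-R)_+,\Big\lceil\frac{(3K-N)_+}{2}\Big\rceil\Big\}. \tag{11}$$

If $N=3K$, then $m^\star\le1$.

*Proof:* If $\rho=0$, then $R=N$ and Theorem 2 suffices. Let $\rho=1$. Put $m=\lceil(3K-N)_+/2\rceil$ if $N\ne3K$, and $m=1$ otherwise. By Theorem 2 it is enough to prove $m^\star\le m$, and we may assume $m<K$. With $n=K-m$, we have $N-3n\ge\max\{m,1\}$.

If $\dim S_n=N-3n$, the $3n$ conditions defining $S_n$ are independent. They remain independent when $m$ generic zeros are added. Hence (8) is solvable with $\chi=t$, and Lemma 2 applies.

Otherwise $\dim S_n>N-3n$, and Lemma 5(b) gives $R\ge2n+m+1$. Then $2K-R<m$, and the upper bound in (10) applies. ■

For consecutive frequencies and a common order, we can also settle $N=3K$. We use the following theorem of Catalisano, Geramita and Gimigliano [9]. For $L,P\ge1$, $n$ generic double points impose $\min\{3n,N\}$ conditions on the polynomials of bidegree at most $(P,L)$. The only exceptions are $\{L,P\}=\{2,2q\}$ with $n=2q+1$, where they impose $N-1$ conditions.

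**Corollary 2:** (The $L$-$P$ plane) Consider $L+1$ equispaced frequencies of common order $P$, with $L,P\ge1$ and $N=(L+1)(P+1)\ge2K$. Then

$$m^\star=\Big\lceil\frac{(3K-N)_+}{2}\Big\rceil,$$

unless $\{L,P\}=\{2,2q\}$ and $K=2q+1$ for some $q\geq1$, in which case $m^\star=1$.

*Proof:* Here $R\le N/2$, so $2K-R\ge\lceil(3K-N)/2\rceil$. Thus (11) settles $N\ne3K$.

Let $N=3K$. Outside the exceptional family, the $3K$ conditions are independent, so (8) is solvable with $m=0$. In the exceptional family, $\dim S_K=1$. Solvability of (8) with $m=0$ would give $\dim S_K^\chi\ge K+1$. Lemma 5(a) would then give $R\ge2K+1$, which is false. Theorem 1 yields $m^\star\ge1$, and Theorem 3 yields equality. ■

### C. Incommensurate Frequencies

Condition (1) places no restriction on the frequencies. For almost all frequency sets, it turns out to be the case $m=0$ of an exact formula. Define

$$\sigma(m)=\sum_{k=0}^L(P_k-K+1+m)_+.$$

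**Theorem 4:** (Independent frequencies) Let $K\ge2$, $L\ge1$ and $N\ge2K$. If $\omega_1-\omega_0,\dots,\omega_L-\omega_0$ are linearly independent over $\mathbb Q$, then

$$m^\star=\min\{m\ge0:\sigma(m)\ge K\}. \tag{12}$$

In particular, a closed form without conjugation exists exactly when (1) holds after discarding the frequencies with $P_k<K$.

*Proof:* Since $\sigma(K)=N$ and $m^\star\le K$, it suffices to consider $m<K$. Put $n=K-m$, take $\gamma_k=\omega_k-\omega_0$, and set $u_0=1$. The elements of $\mathcal V$ are $f=\sum_kf_k(t)u_k$ with $\deg f_k\le P_k$. Let $\Pi(t)=\prod_{i>m}(t-t_i)$.

*The character $t$.* We have $f\in S_n^t$ exactly when $\Pi$ divides every $f_k$. Hence $f=\Pi g$, where $g$ ranges over a fixed monomial space of dimension $\sigma(m)$. Problem (8) amounts to prescribing the values of $g$ at $K$ generic points. If $\sigma(m)\ge K$ it is solvable, and so $m^\star\le m$.

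Assume from now on that $\sigma(m)<K$. By Lemma 4, (ii) holds for $\chi=t$. Moreover, $\dim S_n=(\sigma(m)-n)_+\le m$, so (i) holds.

*The characters $u^\lambda$.* Suppose (8) is solvable for $\chi=u^\lambda$, and put $\lambda_0=-\sum_{k\ge1}\lambda_k$. After rescaling the $c_i$, membership in $S_n^\chi$ means that, for some $c$ and all $i>m$,

$$u_{ik}f_k(t_i)=c_i\lambda_k\quad(0\le k\le L),\qquad\sum_ku_{ik}f_k'(t_i)=0. \tag{13}$$

The first group of conditions defines a space $Z$ of dimension at most $\sigma(m)+n$. If the $n$ derivative conditions are independent on $Z$, then $\dim S_n^\chi\le\sigma(m)<K$. This contradicts Lemma 4.

Let $n\ge2$. Since every $c$ occurs, $P_k\ge n-1$ whenever $\lambda_k\ne0$. Let $\ell_l$, for $l>m$, be the Lagrange polynomials of the nodes $t_{m+1},\dots,t_K$. Then $Z$ contains the functions $\ell_l(t)\sum_k\lambda_ku_k/u_{lk}$. On these functions, the matrix of the derivative conditions has zero diagonal, because $\sum_k\lambda_k=0$. After conjugation by $\operatorname{diag}(\Pi'(t_i))$, its other entries are

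$$\frac{1}{t_i-t_l}\sum_k\lambda_k\frac{u_{ik}}{u_{lk}}.$$

Choose $r\ge1$ with $\lambda_r\ne0$, and specialize $u_{ir}=t_i$ and $u_{ik}=1$ for $k\ne r$. The matrix becomes

$$\lambda_r(\mathbf 1\mathbf 1^T-\boldsymbol I)\operatorname{diag}(1/t_l),$$

which is nonsingular for $n\geq2$. It is therefore nonsingular at generic points, and we have the contradiction.

Let $n=1$. If some $P_k\ge1$, then $(t-t_K)u_k\in Z$ violates the derivative condition, and the same contradiction follows. Otherwise $\dim S_1^\chi\le\dim Z\le1<K$, which also contradicts Lemma 4.

Thus (ii) holds, and Theorem 1 gives $m^\star>m$. ■

A slightly weaker bound holds for symmetric frequency sets, where conjugation is available.

**Corollary 3:** (Symmetric irregular frequencies) Let the frequencies be $0,\pm\gamma_1,\dots,\pm\gamma_\rho$, with the $\gamma_l$ linearly independent over $\mathbb Q$. Assume that all orders are at most $P$ and that $N\geq2K$. Then $m^\star\ge K-2P-2$, however large $\rho$ is.

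*Proof:* We may assume $K\ge2P+3$. Take $\omega_0=0$, and write $f\in S_{2P+2}$ as

$$f=f_0(t)+\sum_l\big(f_l^+(t)u_l+f_l^-(t)u_l^{-1}\big).$$

The function $u_l\partial_{u_l}f=f_l^+u_l-f_l^-u_l^{-1}$ lies in a monomial space of dimension $2P+2$ and has $2P+2$ generic zeros. So $f_l^\pm=0$, and then $f_0=0$. By Lemma 4(a), the coordinates of any $K-2P-2$ points are algebraically independent over $F_0$. This gives (i) and (ii) for $m=K-2P-3$. ■

## VI. Examples

*Example - E-Spline:* The kernel used in the first experiment of [1] has frequencies $\{-\pi/2,0,\pi/2\}$ and $P=1$, so $N=6$. Two Diracs are recovered there in closed form. For three Diracs, Corollary 2 gives $m^\star=2$. No finite sequence of formulas and one-dimensional searches can recover them from these moments.

Using the samples instead of the moments does not help in the worst case. Each piece of an E-Spline belongs to the space of exponential polynomials that it reproduces [17]. If all Diracs lie between two consecutive knots, every sample is a fixed linear combination of the moments. Such signals form an open set, so our lower bounds apply to the full sample sequence of any E-Spline.

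*Example - The lines $P=1$ and $L=1$:* For $P=1$, the count in (2) reads $N\ge3K$. So does the count in (1) for two frequencies of equal order. By Corollary 2, neither count can be improved by any closed-form method.

*Example - Balanced orders:* For $L=P=10$ there are 121 moments, and (1) and (2) reach $K=10$. A local closed form exists exactly for $K\le40$. The search dimension is 1 for $K=41$, 15 for $K=50$, and 30 for $K=60$.

*Example - Irregular Fourier samples:* If all orders are zero in Theorem 4, then $m^\star=K$ for every $N\geq2K$. The $K$-dimensional search of variable projection [4] therefore has the least possible size. For the symmetric sets of Corollary 3, at least $K-2$ unknowns are needed even with conjugation.

## VII. Conclusion

The overhead in the reconstruction conditions of [1] cannot be removed by a better formula. With fewer than $3K$ modulated moments, a closed form requires $2K$ moments that are purely polynomial at one frequency, or purely exponential on one grid. In the interior of the $L$-$P$ plane, every two moments missing from $3K$ add one unknown to the largest search, up to $\lceil K/2\rceil$ unknowns at $N=2K$. Our matching algorithms are local, and whether they can be made efficient and stable under noise remains open.
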